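# Does a Contaminated Reference Set Clean Itself? Conformal Outlier Detection with Annotated Alarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal outlier detection loses power when its reference set contains outliers. Label-Trim (Bashari et al., 2025) recovers power by annotating the most suspicious reference points and discarding the confirmed outliers. A deployed detector receives such annotations for free, because its alarms are investigated. We study the resulting closed loop, in which confirmed outliers are discarded and all other points join the reference set. The threshold converges to the right value, but it can be extremely slow. For every detector, the alarm rate grows at most logarithmically in time. The long-run behavior has a phase transition in $\rho$, defined as $1-\alpha$ times the probability that a point at the limiting threshold is an outlier. For $\rho<1/2$ the rate is essentially $t^{-1/2}$. For $\rho=1/2$ the limit law is half-normal. For $\rho>1/2$ the threshold almost surely ends up too conservative, by order exactly $t^{\rho-1}$, even if the initial reference set is clean. Repairing this by further annotation costs order exactly $\sqrt{t\log\log t}$ labels. Forgetting old data repairs it with no further labels.

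## 1 Introduction

### 1.1 Background and Motivation

A conformal detector raises an alarm when the score of a test point ranks high among the scores of a reference set (Vovk et al., 2005; Bates et al., 2023). Outliers hidden in that set push the threshold up and reduce power. Bashari et al. (2025) analyzed this effect and proposed Label-Trim, which annotates the $m$ largest reference scores and removes only those confirmed to be outliers.

Their analysis concerns a single round of cleaning. In fraud detection, their running example, cleaning continues after deployment. Each flagged transaction is investigated and, if fraudulent, discarded. Every other transaction becomes reference data. This is Label-Trim run in a closed loop, with the alarms as its labeling budget.

One might expect the loop to solve the contamination problem. It supplies a linear number of annotations, all aimed at high scores, and it never removes an inlier. However, every outlier that the detector misses is stored, and helps to hide later ones.

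### 1.2 Outline and Contributions

**Q1:** *How fast does a reference set clean itself when only the alarms are annotated?*

Section 2 gives two answers. A finite-sample bound, valid for every detector, shows that reaching substantial power can take time exponential in the ratio of the contamination rate to $\alpha$. Our main theorem then identifies the long-run rate and limit in three regimes. The slow regime arises when outliers dominate the scores near the threshold, as happens with a good detector at a small level $\alpha$.

**Q2:** *What does it cost to restore the usual rate?*

Section 3 shows that $o(\sqrt{t\log\log t})$ additional annotations never change the slow rate, however they are chosen. A simple rule restores the usual rate with $O(\sqrt{t\log\log t})$ of them. A second rule needs none, because it forgets old data. Section 4 works out two examples, and Appendix A contains the proofs.

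### 1.3 Related Work

Bashari et al. (2025) and Wang (2026) study the trimming of a fixed calibration set. Several works consider feedback. Vishwakarma et al. (2024) update a threshold using labels for all alarms and for a fixed random fraction of the other points, and control the rate of missed outliers. Balachandran (2026) models label-free memory banks as urns and studies their long-run impurity. Calibration on non-alerts is the subject of a recent preprint on intrusion detection (arXiv:2612.33675). Adaptive conformal inference (Gibbs and Candès, 2021) adjusts the level directly, whereas we keep the usual p-value and ask what happens to its reference set.

The closest mathematical work concerns the hiring problem. If every alarm were discarded, our loop would be a version of the percentile rule of Krieger et al. (2007), which retains order $t^{1-\alpha}$ of $t$ points. Janson (2019) treats general rank-based rules, and Feldheim and Feldheim (2018) study a related quantile admission process. We borrow the use of independent sequential ranks from this literature in Proposition 2.3. That technique does not give our other results, because retention here depends on a hidden label as well as on rank.

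A transition at exponent $1/2$ is classical for urns (Freedman, 1965), and so is the idea that noise drives a process away from an unstable state (Pemantle, 1990). In those models the state is finite-dimensional, and the classical limit at criticality is Gaussian. Our process remembers every past threshold, asymmetrically, which produces one-sided limits. We know of no earlier analysis of this loop.

## 2 Setup and Preliminary Results

### 2.1 Inference with a Growing Reference Set

Let $(S_t,Y_t)_{t\ge1}$ be i.i.d. Here $S_t$ is the score of a fixed detector, with continuous CDF $F$, and $Y_t=1$ marks an outlier. The contamination rate is $\varepsilon=\mathbb P(Y_t=1)\in(0,1)$. Fix $\alpha\in(0,1)$.

**Algorithm 1 (closed-loop Label-Trim).**

1. Take the first $n\ge1$ points. Annotate $m\le n$ of them and discard the confirmed outliers. Call the result $\mathcal D_n$.
2. For $t\ge n$, compute
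$$\hat p_{t+1}=\frac{1+\#\{i\in\mathcal D_t:S_i\ge S_{t+1}\}}{1+|\mathcal D_t|}.$$
3. If $\hat p_{t+1}\le\alpha$, raise an alarm and annotate the point.
4. Discard the point if it is a confirmed outlier. Otherwise add it to the reference set. Call the result $\mathcal D_{t+1}$.

In Section 3 we also allow *additional annotations* of reference points, again discarding confirmed outliers. They may be chosen by any rule that does not see the future. Their number up to time $t$, including the initial ones, is $m_t$. Algorithm 1 has $m_t=m$.

Cleaning never threatens validity by more than a factor $1/(1-\varepsilon)$.

**Proposition 2.1.** *For any such rule, $\mathbb P(\hat p_{t+1}\le\alpha\mid Y_{t+1}=0)\le\alpha/(1-\varepsilon)$.*

Indeed, if the first $t$ points contain $n_0$ inliers, then $\hat p_{t+1}$ is at least $(n_0+1)/(t+1)$ times the conformal p-value computed from those inliers alone. Moreover, $\mathbb E[(t+1)/(n_0+1)]\le1/(1-\varepsilon)$. The question is therefore one of power.

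### 2.2 The Target Threshold

Put $U_t=1-F(S_t)$. This variable is uniform, and small values are suspicious. Define
$$\pi(x)=\mathbb P(Y=1\mid U=x),\qquad H(x)=\int_0^x\pi,\qquad A(x)=x-H(x).$$
Let $k_t=\lfloor\alpha(|\mathcal D_t|+1)\rfloor$, and let $Q_t$ be the $k_t$-th smallest element of $\{U_i:i\in\mathcal D_t\}$. Set $Q_t=0$ if $k_t=0$ or $t<n$.

Almost surely, point $t+1$ raises an alarm exactly when $U_{t+1}<Q_t$. Given the past, the alarm rate is $Q_t$, the power is $H(Q_t)/\varepsilon$, and the type-I error is $A(Q_t)/(1-\varepsilon)$.

If all outliers beyond the threshold were removed from an infinite reference set, the threshold $q$ would satisfy
$$A(q)=\alpha(1-H(q)),\qquad\text{equivalently}\qquad q=\alpha+(1-\alpha)H(q).$$
The right side of the second equation is a contraction, so the solution $q\in[\alpha,1)$ is unique. Its type-I error lies between $\alpha$ and $\alpha/(1-\varepsilon)$. We call a threshold *conservative* if $Q_t<q$.

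**Assumption 2.2.** $\pi_*:=\pi(q)<1$, and $|\pi(x)-\pi_*|\le C|x-q|^\kappa$ for some $C<\infty$ and $\kappa\in(0,1]$.

Throughout, we write
$$\rho=(1-\alpha)\pi_*,\qquad \sigma^2=\alpha(1-q),\qquad \lambda_t=\sqrt{t\log\log t}.$$

### 2.3 Explaining the Slow Cleaning

The first result needs no assumption on the detector.

**Proposition 2.3.** *Under Algorithm 1, for every $t\ge n$,*
$$\mathbb P(\hat p_{t+1}\le\alpha\mid Y_{t+1}=1)\le\frac1\varepsilon\left(\alpha+\frac m{n+1}+\alpha\log\frac{t+1}{n+1}\right).$$

When $\alpha$ and $m/n$ are small compared with $\varepsilon$, substantial power thus requires $t\ge n\,e^{\Omega(\varepsilon/\alpha)}$. Our main theorem describes what happens in the long run.

**Theorem 2.4.** *Under Algorithm 1 and Assumption 2.2, $Q_t\to q$ almost surely, and the following hold.*

*(i) If $\rho<1/2$, then $Q_t-q=O(\lambda_t/t)$ almost surely. If also $\alpha\le1/10$, then $\sqrt t\,(Q_t-q)\Rightarrow\mathcal Z(1)$, where*
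$$u\mathcal Z(u)-\pi_*\int_0^u\min\{\mathcal Z(u),\mathcal Z(v)\}\,dv+\alpha\pi_*\int_0^u\mathcal Z(v)\,dv=\sigma B(u),\qquad 0<u\le1,$$
*and $B$ is a standard Brownian motion. For each $\mu\in(\rho,1/2)$, this equation has a unique solution with $\sup_u u^{1-\mu}|\mathcal Z(u)|<\infty$. If $\pi_*>0$, then $\mathbb E\mathcal Z(1)<0$.*

*(ii) If $\rho=1/2$, then $\sqrt{t/\log t}\,(q-Q_t)\Rightarrow\sigma|G|$, where $G$ is standard normal.*

*(iii) If $\rho>1/2$, there is a random variable $\xi$ with $0<\xi<\infty$ almost surely such that, almost surely,*
$$t^{1-\rho}(q-Q_t)\to\xi,\qquad\sum_{s<t}\big(H(q)-H(Q_s)\big)\sim\frac{\xi\,t^\rho}{1-\alpha}.$$

The last sum measures the outliers missed because the threshold lags behind $q$. It grows almost linearly when $\rho$ is close to one. The theorem allows $m=n$, so a perfectly clean start does not prevent this.

The mechanism is visible in an approximate identity, made precise in (A.5). With $Z_t=Q_t-q$,
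$$tZ_t\approx\rho\sum_{s<t}Z_s+\text{noise}-E_t.$$
The first term is reinforcement: a conservative threshold stores outliers that keep later thresholds conservative. The term $E_t\ge0$ counts discarded outliers that would not be flagged at time $t$. Their removal no longer frees a place among the top scores, so lenient periods are not rewarded in the way that conservative periods are punished. The main technical step is to bound $E_t$, which depends on the whole past.

## 3 Methods

### 3.1 Key Idea: Dealing with Stored Outliers

The damage comes from outliers that were unremarkable on arrival and were later overtaken by the moving threshold. They never raise an alarm, so they are never annotated. One can either go back and annotate them, or let them expire.

### 3.2 A Simple but Insufficient Approach: A Slowly Growing Budget

A natural response is to repeat Label-Trim from time to time. With too small a budget this leaves the slow rate unchanged, even if every annotation finds an outlier.

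**Theorem 3.1.** *Suppose Assumption 2.2 holds and $\rho>1/2$. For any rule for additional annotations, the conclusion of Theorem 2.4(iii) holds almost surely on the event $\{m_t=o(\lambda_t)\}$.*

### 3.3 The Look-Back Method

**Algorithm 2 (Look-Back).** Run Algorithm 1. Before testing each new point, repeat the following while one of the $k_t$ largest reference scores is unannotated:

1. Annotate the largest such score, and discard it if it is an outlier.
2. Recompute $k_t$.

**Theorem 3.2.** *Under Assumption 2.2, for every $\rho$, Look-Back satisfies $Q_t-q=O(\lambda_t/t)$ and $m_t=O(\lambda_t)$ almost surely.*

This is the almost sure rate of a sample quantile from clean data. Together, Theorems 3.1 and 3.2 determine the order of the annotation cost of leaving the slow regime.

### 3.4 The Roll-Trim Method

**Algorithm 3 (Roll-Trim).** Split the stream into batches of sizes $n_j=\lceil n(1+\alpha)^j\rceil$, $j\ge0$.

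1. Batch $0$ is the initial reference set, and is not annotated.
2. Test batch $j+1$ against batch $j$ alone, with its confirmed outliers removed.
3. Annotate only the alarms.

Proposition 2.1 holds for Roll-Trim, by the same argument applied to one batch. Let $Q_t$ again be the threshold used for point $t+1$. Assumption 2.2 provides a constant $c\in(0,1]$ such that
$$A(q)-A(x)\ge c\,(q-x)\qquad\text{for all }x\in[0,q].\tag{1}$$

**Theorem 3.3.** *Under (1), there is an absolute constant $C$ such that Roll-Trim satisfies, for every $t\ge n$,*
$$\mathbb E|Q_t-q|\le\frac{8nq}{\alpha t}+\frac{C}{c\,\alpha^{3/2}\sqrt t}.$$

Forgetting is a familiar response to distribution shift. Here there is no shift, and yet forgetting improves the rate from $t^{\rho-1}$ to $t^{-1/2}$. It also removes the exponential delay of Proposition 2.3.

## 4 Examples

The numbers below are computed from the formulas above; we report no experiments. Take $\varepsilon=0.05$.

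**A perfect detector.** Suppose all outliers score above all inliers, and let $\alpha=0.001$, $n=2500$ and $m=50$. A clean reference set of this size gives power one. By Proposition 2.3, Algorithm 1 needs more than $4\times10^{11}$ observations to reach power $0.8$. Here $\rho=0$, so this initial delay is a separate obstacle from the slow rate.

For Roll-Trim with $n\to\infty$, the batch thresholds converge to the iterates of $x\mapsto\alpha+(1-\alpha)H(x)$ started at zero (Appendix A.5). These reach power $0.8$ after 41 batches, or about $42n$ observations.

**A Gaussian shift.** Let inlier scores be $N(0,1)$ and outlier scores $N(3,1)$. At $\alpha=0.01$, the limiting score threshold is about $2.32$ and $\rho\approx0.38$, so the rate is $t^{-1/2}$. At $\alpha=0.001$, it is about $3.08$ and $\rho\approx0.86$, so the rate is about $t^{-0.14}$.

In general, if $\pi$ is nonincreasing, then $\pi_*/(1-\pi_*)\le H(q)/A(q)\le\varepsilon/(\alpha(1-\varepsilon))$. The slow regime then requires $\alpha<\varepsilon/(1-\varepsilon)$. This is essentially the range in which Bashari et al. (2025) found cleaning most useful.

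## 5 Discussion

Annotating every alarm does eventually clean the relevant part of a reference set, but the delay and the final rate can both be prohibitive. A system that stores its unflagged data should either revisit them or let them expire.

Our analysis has limitations. The limit law in Theorem 2.4(i) is proved only for $\alpha\le1/10$, although the almost sure rate holds for every $\alpha$. We determine the order of the necessary annotation budget but not its constant, and the constants in Theorem 3.3 are not optimized. We also assume i.i.d. data, correct annotations and a fixed score. Retraining the detector on the stored data would add a second feedback loop, which we have not analyzed.

## Appendix A. Mathematical Proofs

### A.1 Auxiliary Technical Results

Write $Z_t=Q_t-q$. Constants in almost sure bounds may depend on the sample path. The symbol $\delta\in(0,1/2)$ denotes an exponent that may decrease from line to line. We use four classical results.

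- **(F)** (Freedman, 1975.) A martingale started at zero, with increments bounded by $2$, satisfies $\mathbb P(|M_t|\ge a,\ \langle M\rangle_t\le v)\le2\exp\{-a^2/(2v+4a/3)\}$.
- **(E)** (Chung, 1949; Dvoretzky et al., 1956.) The uniform error of an empirical CDF based on $t$ i.i.d. points is $O(\lambda_t/t)$ almost surely, and its mean is at most $C/\sqrt t$ for an absolute $C$. Applied to $U+2Y$, this covers the inlier and outlier counts separately.
- **(S)** (Strassen, 1964.) Let $W$ be a random walk with bounded centered steps of variance $\sigma^2$. Almost surely $W_t=O(\lambda_t)$. Also, almost surely, for every integer $K\ge1$, every absolutely continuous $h$ on $[0,K]$ with $h(0)=0$ and $\int h'^2\le2\sigma^2$ is a uniform limit point of $u\mapsto W_{\lfloor tu\rfloor}/\lambda_t$.
- **(K)** (Komlós et al., 1976.) On an enlarged probability space, $W_{\lfloor x\rfloor}=\sigma B(x)+O(\log x)$ almost surely as $x\to\infty$, for a Brownian motion $B$.

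Define
$$\zeta_s(x)=\big(1-Y_s\mathbb I[U_s<Q_{s-1}]\big)\big(\mathbb I[U_s\le x]-\alpha\big).$$
Its conditional mean given the past is $\varphi(x,Q_{s-1})$, where $\varphi(x,y)=x-\alpha-H(x\wedge y)+\alpha H(y)$. This function is nondecreasing and $1$-Lipschitz in $x$, and
$$\varphi(x,y)=A(x)-\alpha+\alpha H(y)+(H(x)-H(y))_+,\tag{A.1}$$
$$\varphi(x,y)=(x-q)-(1-\alpha)(H(y)-H(q))+(H(y)-H(x))_+.\tag{A.2}$$
Put $g(x)=\varphi(x,x)$. Then $g(q)=0$ and $g(y)-g(x)\ge\alpha(y-x)$ for $x\le y$. By (A.1), $\varphi(x,y)\ge g(x)$ for all $x,y$.

Finally, let
$$\psi_s=(1-Y_s\mathbb I[U_s\le q])(\mathbb I[U_s\le q]-\alpha),\qquad W_t=-\sum_{s\le t}\psi_s.$$
The $\psi_s$ are i.i.d. with mean zero and variance $(1-\alpha)^2A(q)+\alpha^2(1-q)=\sigma^2$.

**Lemma A.1.** *For any rule for additional annotations, almost surely,*
$$w_t:=\sum_{s=0}^{t-1}\varphi(Q_t,Q_s)=W_t+O\big(m_t+\sqrt{V_t}\,\log t\big),\qquad V_t=1+t|Z_t|+\sum_{s<t}|Z_s|.\tag{A.3}$$

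*Proof.* By the definition of $Q_t$,
$$\sum_{i\in\mathcal D_t}(\mathbb I[U_i\le Q_t]-\alpha)=k_t-\alpha|\mathcal D_t|\in(-1,1).$$
This sum differs from $\sum_{s\le t}\zeta_s(Q_t)$ by at most $m_t$.

For fixed $x$, the variables $\zeta_s(x)-\psi_s-\varphi(x,Q_{s-1})$ are martingale differences bounded by $2$. Their conditional variance is at most $|x-q|+|Z_{s-1}|$, which bounds the conditional probability that $\zeta_s(x)\ne\psi_s$. Apply (F) with $a=20\sqrt v\log t$, for each $x\in\{0,1/t,\dots,1\}$ and $v\in\{1,\dots,2t+1\}$. For $t\ge3$, each of these $O(t^2)$ events has probability at most $2t^{-7}$, so only finitely many occur.

Since $\zeta_s$ is monotone in $x$ and $\varphi$ is Lipschitz, the resulting bound extends to all $x\in[0,1]$. Take $x=Q_t$. ∎

Two consequences will be used repeatedly. First, $\varphi(x,y)\ge g(x)$ gives
$$g(Q_t)\le w_t/t,\qquad\text{hence}\qquad Z_t\le(w_t)_+/(\alpha t).\tag{A.4}$$
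Second, (A.2) gives
$$tZ_t=I_t+w_t-E_t,\qquad I_t=\sum_{s<t}\rho_sZ_s,\qquad E_t=\sum_{s<t}(H(Q_s)-H(Q_t))_+.\tag{A.5}$$
Here $\rho_s\in[0,1-\alpha]$ is defined by $\rho_sZ_s=(1-\alpha)(H(Q_s)-H(q))$, with $\rho_s=\rho$ if $Z_s=0$. Assumption 2.2 gives $\rho_s=\rho+O(|Z_s|^\kappa)$.

By (A.5), $I_{t+1}=(1+\rho_t/t)I_t+\rho_t(w_t-E_t)/t$. With $P_t=\prod_{s=n}^{t-1}(1+\rho_s/s)$, this yields
$$\frac{I_t}{P_t}=I_n+\sum_{s=n}^{t-1}\frac{\rho_s(w_s-E_s)}{sP_{s+1}}.\tag{A.6}$$

**Lemma A.2.** *Under Assumption 2.2, the following hold almost surely on $\{m_t=o(\lambda_t)\}$.*

*(a) $Z_t=O(t^{-\delta})$ and $w_t=W_t+O(m_t+t^{1/2-\delta})$. Also, $P_t/t^\rho$ has a positive finite limit.*

*(b) There is $c_0>0$ such that, for all large $s$ and all $t\ge s$,*
$$c_0\,s\,(Z_s-Z_t)_+\le\max_{s\le u\le t}\Big[w_s-w_u+\sum_{v=s}^{u-1}g(Q_v)\Big].\tag{A.7}$$
*Moreover, $\sup_{t\ge s}(Z_s-Z_t)=O(\lambda_s/s)$ and $E_t=O(\lambda_t)$.*

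*(c) If $\rho<1/2$, then $Z_t=O(\lambda_t/t)$. If $\rho=1/2$, then $Z_t=O(t^{-1/2}\log^2t)$. If $\rho>1/2$, then $t^{1-\rho}Z_t$ and $t^{-\rho}I_t$ converge to the same finite limit.*

*Proof. Step 1: convergence.* Since $V_t\le2t+1$, we have $w_t=O(\sqrt t\log t)$. Thus $\limsup Q_t\le q$ by (A.4).

Let $\underline q=\liminf Q_t$, and average (A.1) along times $t$ at which $Q_t\to\underline q$. The average of $(H(Q_t)-H(Q_s))_+$ tends to zero, so
$$0=\lim w_t/t\le A(\underline q)-\alpha+\alpha H(q)=A(\underline q)-A(q).$$
By (1), $\underline q=q$.

*Step 2: the threshold cannot retreat far.* Put $c_0=(1-\pi_*)/2$. For large $s$, all later thresholds lie in an interval on which $1-\pi\ge c_0$. Suppose $Q_t<Q_s$, and let $u$ minimize $Q_u$ over $[s,t]$. Then
$$w_u-w_s=\sum_{v=s}^{u-1}\varphi(Q_u,Q_v)-\sum_{v<s}\big[\varphi(Q_s,Q_v)-\varphi(Q_u,Q_v)\big].$$
In the first sum $Q_u\le Q_v$, so each term is at most $g(Q_v)$. By (A.1), each term of the second sum is at least $A(Q_s)-A(Q_u)\ge c_0(Q_s-Q_t)$. This proves (A.7).

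Suppose now that $w_t=O(r_t)$, where $r_t$ is either $\sqrt t\log t$ or $\lambda_t$. By (A.4) and (A.7), $(Z_s-Z_t)_+=O(r_s/s)$ for $s\le t\le2s$. Summing over the scales $s,2s,4s,\dots$ gives the same bound for all $t\ge s$. Hence
$$E_t\le\sum_{s<t}(Z_s-Z_t)_+=O(r_t).$$

*Step 3: bootstrap.* First take $r_t=\sqrt t\log t$. Since $P_t/P_{s+1}=O((t/s)^{1-\alpha})$, equation (A.6) gives $I_t=O(t^{1-\delta})$. Thus $Z_t=O(t^{-\delta})$ and $V_t=O(t^{1-\delta})$. Now (A.3) and $\sum_s|\rho_s-\rho|/s<\infty$ give (a).

In particular $w_t=O(\lambda_t)$, so Step 2 applies with $r_t=\lambda_t$ and gives (b). The summands in (A.6) are then $O(\lambda_ss^{-1-\rho})$, which with (A.5) gives (c). ∎

### A.2 Proof of Proposition 2.3

Let $R_t=t-|\mathcal D_t|$, and let $r_{t+1}$ be the rank of $U_{t+1}$ among $U_1,\dots,U_{t+1}$. These ranks are independent, and $r_{t+1}$ is uniform on $\{1,\dots,t+1\}$. An alarm implies
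$$r_{t+1}\le k_t+R_t\le\alpha(t+1)+(1-\alpha)R_t.$$
Define $\bar R_n=m$ and
$$\bar R_{t+1}=\bar R_t+\mathbb I\big[r_{t+1}\le\alpha(t+1)+(1-\alpha)\bar R_t\big].$$
By induction $R_t\le\bar R_t$, and every alarm makes the indicator equal to one.

With $x_t=\mathbb E\bar R_t/(t+1)$, the indicator has mean at most $\alpha+(1-\alpha)x_t$. Therefore $x_{t+1}\le x_t+\alpha/(t+2)$, and
$$x_t\le\frac m{n+1}+\alpha\log\frac{t+1}{n+1}.$$
The alarm probability is at most $\alpha+x_t$, and at least $\varepsilon$ times the power. ∎

### A.3 Proof of Theorems 2.4 and 3.1

Convergence of $Q_t$ is part of Lemma A.2. We treat the three regimes in turn.

#### A.3.1 The case $\rho>1/2$, and Theorem 3.1

Work on $\{m_t=o(\lambda_t)\}$, where $w_t=W_t+o(\lambda_t)$. Let $-\xi$ be the limit in Lemma A.2(c). By (A.4), $\xi\ge0$. The claim about the sum follows from $I_t/t^\rho\to-\xi$, so it remains to exclude $\xi=0$.

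Suppose $\xi=0$ on a path where (S) holds. Then (A.6) can be summed from infinity:
$$I_t=-P_t\sum_{s\ge t}\frac{\rho_s(w_s-E_s)}{sP_{s+1}}.$$
The coefficients are $(\rho+o(1))t^\rho s^{-1-\rho}$, uniformly in $s\ge t$. Since $E_s\ge0$ and $t^\rho\sum_{s\ge t}s^{-1-\rho}\lambda_s=O(\lambda_t)$,
$$I_t\ge-\rho\,t^\rho\sum_{s\ge t}s^{-1-\rho}W_s-o(\lambda_t).\tag{A.8}$$
On the other hand, (A.4) gives
$$I_t\le\sum_{s<t}(Z_s)_+\le\frac1\alpha\sum_{1\le s<t}\frac{(W_s)_+}s+o(\lambda_t).\tag{A.9}$$

Fix an integer $K>2$ and take $h(u)=-\sigma\min\{(u-1)_+,1\}$. By (S), there are times $t\to\infty$ along which $W_{\lfloor tu\rfloor}/\lambda_t\to h(u)$ uniformly on $[0,K]$. Consider these times.

In (A.9), the terms with $s\le\eta t$ contribute $O(\sqrt\eta\,\lambda_t)$, and the others contribute $o(\lambda_t)$ because $h=0$ on $[0,1]$. As $\eta>0$ is arbitrary, $\limsup I_t/\lambda_t\le0$.

In (A.8), the terms with $s>Kt$ contribute at most $CK^{1/2-\rho}\lambda_t$ in absolute value for large $t$, with $C$ independent of $K$. Hence
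$$\liminf I_t/\lambda_t\ge\sigma(2^{-\rho}-K^{-\rho})-CK^{1/2-\rho}.$$
This is positive for large $K$, a contradiction. ∎

#### A.3.2 The case $\rho=1/2$

We show that $y_t=-\sqrt t\,Z_t$ is close to a reflected random walk. Write $L_t=\sqrt{\log\log t}$.

*Step 1: decomposition.* Let $J_t=\frac12\sum_{s<t}Z_s+W_t$. By Lemma A.2 and Assumption 2.2,
$$tZ_t=J_t-E_t+O(t^{1/2-\delta}).$$
Also $J_{t+1}=J_t+Z_t/2-\psi_{t+1}$. Since $\sqrt t\,(1+\frac1{2t})/\sqrt{t+1}=1+O(t^{-2})$, the sequence $v_t=-J_t/\sqrt t$ satisfies
$$v_{t+1}-v_t=\frac{\psi_{t+1}}{\sqrt{t+1}}+\frac{E_t}{2t\sqrt{t+1}}+O(t^{-1-\delta}).$$
Put $M_t=\sum_{s\le t}\psi_s/\sqrt s$ and $K_t=\sum_{n\le s<t}E_s/(2s\sqrt{s+1})$. The sequence $K_t$ is nondecreasing. Using $E_t=O(\lambda_t)$ and (A.4),
$$y_t=M_t+K_t+O(L_t),\qquad y_t\ge-O(L_t).\tag{A.10}$$

*Step 2: $K_t$ barely grows while $y_t$ is large.* We claim that, almost surely, for all large $t$,
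$$y_t\ge(\log t)^{0.45}\quad\Longrightarrow\quad E_t=O\big(\sqrt t\,(\log t)^{-0.55}\big).\tag{A.11}$$
Write $\ell=\log t$, $t_1=t/\ell^4$ and $b=t\ell^{-0.4}$. For $s\in[t_1,t]$, summation by parts gives
$$|M_t-M_s|=O\big(L_t(1+\log(t/s))\big)=O(L_t^3).$$
The same bound holds for $K_t-K_s$. Hence $|y_s-y_t|\le CL_t^3$, and in particular $Z_s<0$ on $[t_1,t]$. We bound $\sum_{s<t}(Z_s-Z_t)_+$ over three ranges.

- For $s<t_1$, Lemma A.2(b) gives a total of $O(\lambda_{t_1})=O(\sqrt t\,L_t\ell^{-2})$.
- For $t_1\le s\le t-b$, the terms vanish, because
$$\sqrt s\,(Z_s-Z_t)\le CL_t^3-y_t\big(1-\sqrt{s/t}\big)\le CL_t^3-\ell^{0.05}/2<0.$$
- For $t-b<s<t$, we have $g(Q_v)\le0$ in (A.7). Thus each term is $O((\omega+t^{1/2-\delta})/t)$, where $\omega$ is the oscillation of $W$ on $[t-b,t]$.

To bound $\omega$, cover $[2^{j-1},2^{j+1}]$ by $O(j^{0.4})$ windows of length $b_j=\lceil2^jj^{-0.4}\rceil$. By Hoeffding's maximal inequality, $W$ moves more than $\sqrt{b_j}\,j^{0.05}$ from its starting value in a given window with probability at most $2e^{-2j^{0.1}}$. Borel–Cantelli gives $\omega=O(\sqrt b\,\ell^{0.05})$.

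The third range therefore contributes $O(b^{3/2}\ell^{0.05}/t)=O(\sqrt t\,\ell^{-0.55})$. This proves (A.11).

*Step 3: reflection.* By (A.10) and the monotonicity of $K$,
$$y_T\ge M_T-\min_{s\le T}M_s-O(L_T).$$
For the reverse bound, let (A.11) hold from time $T_0$ on. Let $\tau$ be the last time in $[T_0,T]$ with $y_\tau<(\log\tau)^{0.45}$, or $T_0$ if there is none. Then
$$K_T-K_\tau=O\Big(1+\sum_{2\le s\le T}\frac{(\log s)^{-0.55}}s\Big)=O\big((\log T)^{0.45}\big).$$
So $y_T\le M_T-M_\tau+O((\log T)^{0.45})$. Combining the two bounds,
$$y_T=M_T-\min_{s\le T}M_s+o\big(\sqrt{\log T}\big)\quad\text{almost surely.}$$

The process $M$ has independent, bounded, centered increments, and $\operatorname{Var}M_T\sim\sigma^2\log T$. By the invariance principle, $y_T/(\sigma\sqrt{\log T})$ converges in law to $B(1)-\min_{[0,1]}B$, which has the law of $|G|$. ∎

#### A.3.3 The case $\rho<1/2$

The almost sure rate is Lemma A.2(c). Assume $\alpha\le1/10$ and fix $\mu\in(\rho,1/2)$. Let $\mathbb B_a$ be the Banach space of Borel functions on $(0,1]$ with $\|z\|_a=\sup_uu^{-a}|z(u)|<\infty$. Define
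$$\varphi_0(a,b)=a-\pi_*\min\{a,b\}+\alpha\pi_*b,\qquad\mathcal Tz(u)=\int_0^u\varphi_0(z(u),z(v))\,dv.$$
The map $\mathcal T:\mathbb B_{\mu-1}\to\mathbb B_\mu$ is Lipschitz and positively homogeneous. The equation in the theorem is $\mathcal T\mathcal Z=\sigma B$.

**Lemma A.3.** $\ \|z-z'\|_{\mu-1}\le2(1-\rho/\mu)^{-1}\|\mathcal Tz-\mathcal Tz'\|_\mu$.

*Proof.* Let $d=z-z'\ne0$ and $f=\mathcal Tz-\mathcal Tz'$. Put $\nu=\alpha/(1-\alpha)\le1/9$ and $\chi(x)=x_++\nu x_-$. Define
$$\Lambda(u)=\int_0^u\chi(d(v))\,dv,\qquad N(d)=\sup_u u^{1-\mu}\Big[\chi(d(u))+\frac{\mu\Lambda(u)}u\Big].$$
After swapping $z,z'$ and scaling, we may assume $N(-d)\le N(d)=2$. Then $\|d\|_{\mu-1}\le2$, and it suffices to show that $\|f\|_\mu\ge1-\rho/\mu$.

Fix $\eta\in(0,1/2)$, and choose $u$ at which the supremum is attained within $\eta$. Replace $z(v)$ by $u^{1-\mu}z(uv)$, and likewise $z'$. This replaces $f(1)$ by $u^{-\mu}f(u)$, so we may assume $u=1$. Then
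$$r(v):=2v^{\mu-1}-\chi(d(v))-\mu\Lambda(v)/v\ge0,\qquad r(1)\le\eta.$$
Since $(v^\mu\Lambda)'=2v^{2\mu-1}-v^\mu r$, integration gives
$$\mu\Lambda(v)/v\le v^{\mu-1},\qquad\Delta:=\frac1\mu-\Lambda(1)=\int_0^1v^\mu r(v)\,dv\ge0.$$
Thus $\chi(d(1))=1+\mu\Delta-r(1)>1/2>2\nu$. It follows that $x:=d(1)$ is positive and equals $1+\mu\Delta-r(1)$.

Next, $r(v)\ge v^{\mu-1}-\chi(d(v))$, so
$$v^\mu r(v)\ge v^{2\mu-1}\big[1-v^{1-\mu}\chi(d(v))\big].$$
The right side is at least $1-d(v)$ when $0\le d(v)\le1$, and at least $1-2\nu$ when $d(v)<0$. Therefore
$$\int_0^1(1-d_+)_+\le\frac\Delta{1-2\nu}.$$

Finally, we use $\min\{a,b\}-\min\{a',b'\}\le\max\{a-a',b-b'\}$ and the identity
$$\max\{x,d\}-\alpha d=(1-\alpha)\chi(d)+(x-d_+)_+,\qquad x>0.$$
Together with $(x-d_+)_+\le\mu\Delta+(1-d_+)_+$, they give
$$\begin{aligned}
f(1)&\ge x-\rho\Lambda(1)-\pi_*\mu\Delta-\frac{\pi_*\Delta}{1-2\nu}\\
&\ge1-\eta-\frac\rho\mu+\Delta\Big[\mu-\rho\Big(\frac\mu{1-\alpha}+\frac{3\alpha}{1-3\alpha}\Big)\Big].
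\end{aligned}$$
The inner parenthesis is at most $5/9+3/7<1$, so the coefficient of $\Delta$ is positive. Let $\eta\to0$. ∎

*Convergence in law.* Lemma A.3 shows that $\mathcal T$ is injective, has closed range, and has a Lipschitz inverse. By Assumption 2.2 and Lemma A.2,
$$\sum_{s<t}\varphi_0(Z_t,Z_s)=W_t+o(\sqrt t).$$
By (K), the remainder
$$e(x)=\int_0^x\varphi_0(Z_{\lfloor x\rfloor},Z_{\lfloor v\rfloor})\,dv-\sigma B(x)$$
is $o(\sqrt x)$ at infinity. It is $O(x^\mu)$ on bounded intervals.

Put $Z^{[t]}(u)=\sqrt t\,Z_{\lfloor tu\rfloor}$ and $B^{[t]}(u)=B(tu)/\sqrt t$. Then, almost surely,
$$\|\mathcal TZ^{[t]}-\sigma B^{[t]}\|_\mu=t^{\mu-1/2}\sup_{x\le t}x^{-\mu}|e(x)|\to0.$$
The distance from $\sigma B^{[t]}$ to the range of $\mathcal T$ thus tends to zero. Its law does not depend on $t$, so it is zero almost surely. Hence $\mathcal Z=\mathcal T^{-1}(\sigma B)$ exists, and
$$\sqrt t\,Z_t-\mathcal T^{-1}(\sigma B^{[t]})(1)\to0.$$
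This proves the limit law.

*The sign of the mean.* Lemma A.3 gives $\mathbb E\|\mathcal Z\|_{\mu-1}<\infty$. By uniqueness and Brownian scaling, $\mathcal Z(v)$ has the law of $v^{-1/2}\mathcal Z(1)$. Taking expectations in the equation at $u=1$ gives
$$(1-2\rho)\,\mathbb E\mathcal Z(1)=-\pi_*\,\mathbb E\int_0^1(\mathcal Z(v)-\mathcal Z(1))_+\,dv.$$
Suppose $\pi_*>0$ and the right side vanishes. Then, for almost every $v$, we have $\mathcal Z(v)\le\mathcal Z(1)$ almost surely, and both have mean zero, so they are equal. Scaling then forces $\mathcal Z(1)=0$. The equation gives $B(1)=0$ almost surely, which is absurd. ∎

### A.4 Proof of Theorem 3.2

*Upper bound on the thresholds.* Define
$$\Psi_t(x)=\sum_{s\le t}(1-Y_s\mathbb I[U_s\le x])(\mathbb I[U_s\le x]-\alpha).$$
By (E), $\Psi_t(x)=tg(x)+O(\lambda_t)$ uniformly in $x$. Let $\mathcal D\subseteq\{1,\dots,t\}$ contain all the inliers, and let $Q$ be its threshold. Comparing term by term,
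$$\Psi_t(Q)\le\sum_{i\in\mathcal D}(\mathbb I[U_i\le Q]-\alpha)\le\alpha.$$
So every threshold computed at time $t$, final or intermediate, is at most $q+a_t$, for a nonincreasing sequence $a_t=O(\lambda_t/t)$.

*Lower bound.* By the strong law for independent indicators, almost surely, for every $C$,
$$\#\{s\le t:|U_s-q|\le C\lambda_s/s\}=O(\lambda_t).\tag{A.12}$$
A point $s>n$ can be annotated only if $U_s\le q+a_{s-1}$. By (E) and (A.12), at most $tH(q)+O(\lambda_t)$ points have been discarded by time $t$. Hence
$$k_t\ge\alpha t(1-H(q))-O(\lambda_t)=tA(q)-O(\lambda_t).$$
When the loop of Algorithm 2 stops, all $k_t$ reference points with $U_i\le Q_t$ are inliers. Thus $k_t=tA(Q_t)+O(\lambda_t)$, by (E). Now (1) gives $Q_t\ge q-O(\lambda_t/t)$.

*Number of annotations.* A point $s>n$ that receives an additional annotation raised no alarm, so $Q_{s-1}\le U_s\le q+a_{s-1}$. The lower bound and (A.12) give $m_t=O(\lambda_t)$. ∎

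### A.5 Proof of Theorem 3.3

Let $Q^{(j)}$ be the threshold computed from batch $j$, with $Q^{(-1)}=0$. Put $Z^{(j)}=Q^{(j)}-q$ and $\omega_j=\varphi(Q^{(j)},Q^{(j-1)})$.

Conditionally on the earlier batches, the functions $\zeta_s$ in batch $j$ are i.i.d. with mean $\varphi(\cdot,Q^{(j-1)})$. Their sum at $Q^{(j)}$ lies in $(-1,1)$. So (E) gives $\mathbb E|\omega_j|\le C/\sqrt{n_j}$. As in (A.4),
$$Z^{(j)}_+\le|\omega_j|/\alpha.$$

For the negative part there are two cases.

- If $Q^{(j)}\ge Q^{(j-1)}$, then (A.2) gives $Z^{(j)}_-\le(1-\alpha)Z^{(j-1)}_-+|\omega_j|$.
- If $Q^{(j)}<Q^{(j-1)}$, then $j\ge1$, and (A.1) gives
$$A(q)-A(Q^{(j)})=\alpha\big(H(Q^{(j-1)})-H(q)\big)-\omega_j\le|\omega_{j-1}|+|\omega_j|.$$
By (1), $Z^{(j)}_-\le(|\omega_{j-1}|+|\omega_j|)/c$.

Therefore
$$\mathbb EZ^{(j)}_-\le(1-\alpha)\,\mathbb EZ^{(j-1)}_-+\frac{C}{c\sqrt{n(1+\alpha)^j}}.$$
Since $(1-\alpha)\sqrt{1+\alpha}\le1-\alpha/2$, iterating and adding the positive part gives
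$$\mathbb E|Z^{(j)}|\le(1-\alpha)^{j+1}q+\frac{C}{c\,\alpha\sqrt{n(1+\alpha)^j}}.$$
If point $t+1$ belongs to batch $j+1$, then $t\le8n(1+\alpha)^j/\alpha$. The theorem follows from $(1-\alpha)^{j+1}\le(1+\alpha)^{-j}$. ∎

To justify the limit used in Section 4, fix $j$ and let $n\to\infty$, so that $\omega_j\to0$ in probability. For $y<q$, the nondecreasing function $\varphi(\cdot,y)$ is negative at $y$ and has slope one beyond $y$. Its unique zero is $\alpha+(1-\alpha)H(y)$, which is again below $q$. Induction on $j$ gives the stated iterates.
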